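# Sharp and Horizon-Free Advantage Amplification in Slowly Evolving Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating an action can widen the gap between the best action and its competitors, which protects a learner from errors in its value estimates. The amplification theorem of Mladenov et al. [2019] quantifies this effect, but subtracts a term proportional to the effective horizon. Under a weaker hypothesis, we determine the exact worst-case amplification for every repetition schedule. For uniform repetition with a fixed number of actions, we find the sharp asymptotic threshold between guaranteed amplification and possible reversal of the ranking of actions. The horizon term is therefore unavoidable for uniform repetition. We then remove it with two other forms of repetition. Under the original hypothesis, one of them uses only immediate rewards to choose durations, loses no value, and attains the best possible gap up to an additive term independent of the horizon.

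## 1 Introduction

A recommender system that optimizes long-term value makes thousands of decisions per user, and each matters very little. The *advantage* $A(b)$, the difference between the two largest optimal Q-values at a belief state $b$, can easily be smaller than the error caused by approximate state estimation. A reinforcement learning (RL) agent may then choose the wrong action again and again.

Mladenov et al. [2019] proposed *advantage amplification* as a remedy. If every action must be held for $k$ steps, a mistake is paid for about $k$ times and becomes easier to detect. For a discount $\gamma\in(0,1)$, write

$$H=\frac1{1-\gamma},\qquad h_k=\sum_{t=0}^{k-1}\gamma^t,\qquad \mu_k=\sum_{t=0}^{k-1}t\gamma^t .$$

Assuming that optimal Q-values change by at most $L$ per step, they show that repetition loses at most $2kLH$ in value. Their main theorem states that, when $A(b)\ge 2kL$, the advantage $A^{\times k}$ of the repeated action satisfies

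$$A^{\times k}(b)\ \ge\ h_kA(b)-2L\mu_{k+1}-2kLH. \tag{1}$$

This guarantee has two limitations. First, its right side is negative unless $A(b)>2LH$, in which case the optimal action cannot change for an entire effective horizon. Second, as we show below, the hypothesis forces the optimal action to be the myopic one at every state the theorem covers.

We assume only that *differences* of Q-values change by at most $\lambda$ per step. The earlier hypothesis implies this with $\lambda=2L$. After an example (Sec. 2) and definitions (Sec. 3), we prove three kinds of results.

- **The exact guarantee (Sec. 4.2).** We replace (1) by the best possible bound, for all values of the parameters and every schedule of decision times. It is optimal even under the earlier hypothesis.
- **The threshold for $m$ actions (Sec. 4.3).** When $1\ll k\ll H$, amplification of order $k$ is guaranteed above $A(b)=W(c_m)\lambda H$, and the ranking can be reversed below it. Here $W$ is the Lambert function and $c_m=\frac{(m-1)^2}{2((m-1)^2+1)}$.
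- **Horizon-free amplification (Sec. 4.4).** Repeating only occasionally replaces $2kLH$ by at most $\lambda k^2$, in both the loss and the gap. Under the earlier hypothesis, state-dependent durations replace it by $0$ in the loss and $6L$ in the gap.

Proofs not given in the main text are in Appendix A.

## 2 Chocolate and Kale: An Illustrative Example

We use a solvable variant of the Choc–Kale model of Mladenov et al. Let $\gamma>1/2$, and let $s\in[0,1]$ be a user's satisfaction. Recommending *Choc* moves $s$ to $\gamma s$, while *Kale* moves it to $\gamma s+1-\gamma$. With $x_+=\max(x,0)$, the rewards are

$$R(s,\mathit{Choc})=(1+\gamma)s-(\tfrac12-s)_+,\qquad R(s,\mathit{Kale})=(1+\gamma)s-\gamma-(s-\tfrac12)_+ .$$

Both increase with satisfaction, and *Choc* always pays more immediately. Substitution in the Bellman equation gives

$$Q^*(s,\mathit{Choc})=Hs-(\tfrac12-s)_+,\qquad Q^*(s,\mathit{Kale})=Hs-(s-\tfrac12)_+ .$$

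Thus *Kale* is optimal for $s<1/2$, and $A(s)=|s-1/2|$.

Satisfaction moves by at most $1/H$ per step, but the Q-values have slope about $H$. The *Kale* transition from $s=0$ shows that $L\ge1$, so (1) applies at no state. The difference of the two Q-values does move slowly, with $\lambda=1/H$. Yet substituting $\lambda$ for $2L$ in (1) would still give a negative bound everywhere.

For $1\ll k\ll H$, our results give amplification of order $k$ by uniform repetition whenever $|s-1/2|>0.204$. Occasional repetition gives it whenever $|s-1/2|\ge 2k/H$.

## 3 Problem Statement

We work in the belief-state MDP of a partially observable environment, with $m\ge2$ actions and bounded rewards $R(b,a)$. Fully observed MDPs are a special case. Let $V^*$ and $Q^*$ be the optimal value functions, and fix an optimal action $a^*=a^*(b)$ at each state. Define

$$\Delta(b,a)=V^*(b)-Q^*(b,a),\qquad A(b)=\min_{a\ne a^*}\Delta(b,a).$$

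Write $b\to b'$ if some action can lead from $b$ to $b'$ in one step. The model is *$L$-smooth* if $|Q^*(b',a)-Q^*(b,a)|\le L$ for all $b\to b'$ and all $a$.¹ For $\lambda>0$, we call it *$\lambda$-slow* if, for all $b\to b'$ and all $a,a'$,

$$\big|\,[Q^*(b',a)-Q^*(b',a')]-[Q^*(b,a)-Q^*(b,a')]\,\big|\le\lambda .$$

Every $L$-smooth model is $2L$-slow. We prove our guarantees for $\lambda$-slow models and build the matching examples in the smaller class of $(\lambda/2)$-smooth models.

A *schedule* is an infinite set $D\subseteq\{0,1,2,\dots\}$ of decision times with $0\in D$. It divides time into *blocks*, and a *$D$-policy* keeps its action constant within each block. Let $V^D(b)$ be the optimal value of a $D$-policy started at $b$ at time $0$. Let $Q^D(b,a)$ be the optimal value when the first action must be $a$. Our object of study is the *amplified advantage*

$$A^D(b)=Q^D(b,a^*)-\max_{a\neq a^*}Q^D(b,a).$$

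It is negative when repetition makes another action look better than $a^*$. The schedule $\{0,k,2k,\dots\}$ is the action aggregation of Mladenov et al. We call it *uniform aggregation* and denote it by the superscript $\times k$.

¹ The printed definition in [Mladenov et al., 2019] constrains only the executed action, while the proofs use the version given here. The stronger reading is necessary. Take $Q^*(b_0,\cdot)=(0,-1)$ and $Q^*(b_1,\cdot)=(0,1)$, let action 1 move $b_0$ to $b_1$, and let all other transitions be self-loops. The printed condition holds with $L=0$, but aggregation with $k=2$ loses at least $\gamma$.

## 4 Sharp Advantage Amplification

We first explain why smoothness should be weakened (Sec. 4.1). We then determine what aggregation guarantees (Secs. 4.2 and 4.3) and remove the horizon term (Sec. 4.4).

### 4.1 The Impact of Smoothness

**Proposition 1.** *In an $L$-smooth model, $Q^*(b,a)-Q^*(b,a')$ is within $2\gamma L$ of $R(b,a)-R(b,a')$ for all $b,a,a'$.*

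*Proof.* Smoothness gives $|V^*(b')-V^*(b)|\le L$ whenever $b\to b'$. Hence $Q^*(b,a)$ is within $\gamma L$ of $R(b,a)+\gamma V^*(b)$. ∎

At every state with $A(b)\ge2kL$, the optimal action therefore maximizes the immediate reward. In particular, (1) never applies where a short-term sacrifice is optimal. Sec. 2 shows that slowness has no such consequence.

### 4.2 Action Aggregation: The Exact Guarantee

Given a schedule $D$, let $\alpha(t)$ be the time elapsed since the last decision time at or before $t$. For $x\ge0$ and $1\le k\le\infty$, define

$$G_k(x)=\sum_{0\le t<k}\gamma^t(x-\lambda t)_+,\qquad \Phi_D(x)=\sum_{t\ge0}\gamma^t\min\{\lambda\alpha(t),\,(\lambda t-x)_+\}.$$

The first quantity is the least that holding a wrong action can cost, since its deficit shrinks by at most $\lambda$ per step. The second bounds the cost of choosing an optimal action at each decision time. That choice deteriorates by at most $\lambda$ per step, and costs nothing until the initial lead $x$ is used up.

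**Theorem 1.** *In a $\lambda$-slow model, for every schedule $D$ and state $b$,*

$$0\le V^*(b)-V^D(b)\le V^*(b)-Q^D(b,a^*)\le\Phi_D(A(b)).$$

Combining the two quantities gives our main result.

**Theorem 2.** *Let $D$ be a schedule whose first block has length $k$. In a $\lambda$-slow model, every state satisfies*

$$A^D(b)\ \ge\ G_k(A(b))-\Phi_D(A(b)). \tag{2}$$

*The bound is exact. For all $\gamma,\lambda,D$ and $x,\varepsilon>0$, some finite deterministic $(\lambda/2)$-smooth MDP has a state with $A(b)=x$ and $A^D(b)\le G_k(x)-\Phi_D(x)+\varepsilon$.*

In the extremal MDP, the optimal action leads to a region where every held action deteriorates as fast as possible. A competing action leads to a region where repetition is free.

To compare (2) with (1), let $\Phi_{\times k}$ denote $\Phi_D$ for uniform aggregation, and put $q=\lfloor x/(\lambda k)\rfloor$. The first $q$ blocks contribute nothing to $\Phi_{\times k}(x)$, and $\mu_k/h_k\le(k-1)/2$. Hence

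$$G_k(x)\ge h_kx-\lambda\mu_k,\qquad \Phi_{\times k}(x)\le\gamma^{qk}\frac{\lambda\mu_k}{1-\gamma^k}\le\gamma^{qk}\,\frac{\lambda(k-1)H}{2}. \tag{3}$$

With $\lambda=2L$, the term $2kLH$ becomes at most $\gamma^{qk}(k-1)LH$, which decays exponentially in the advantage. The condition $A(b)\ge2kL$ also disappears.

Exactness shows that no analysis of uniform aggregation can eliminate the horizon at every state.

**Corollary 1.** *For every $k\ge2$ and $0<x<\gamma\lambda H/8$, some $(\lambda/2)$-smooth MDP has a state with $A(b)=x$ and $A^{\times k}(b)<0$.*

### 4.3 Few Actions: A Sharp Threshold

The extremal MDP of Theorem 2 spoils a new action in each block, so it needs more actions as $\varepsilon\to0$. With $m$ actions, spoiled actions must eventually recover. Slowness prevents them from recovering while the held action is deteriorating at full speed. This tradeoff produces the constant

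$$c_m=\frac{(m-1)^2}{2\,((m-1)^2+1)},$$

which equals $1/4$ for $m=2$ and increases to $1/2$.

**Theorem 3.** *Let $m,k\ge2$. In a $\lambda$-slow model with $m$ actions, every state with $A(b)=x$ satisfies*

$$A^{\times k}(b)\ \ge\ G_k(x)-c_m\lambda k\,\big(\gamma^{x/\lambda}H+3k\big).$$

*Conversely, for all $x,\varepsilon>0$, some finite deterministic $(\lambda/2)$-smooth MDP with $m$ actions has a state with $A(b)=x$ and*

$$A^{\times k}(b)\ \le\ G_k(x)-\lambda\big(c_mk-\tfrac12\big)\gamma^{x/\lambda+2k}H+\varepsilon .$$

A single block can still cost about $\lambda k^2/2$. The proof uses a potential function to show that the average cost per block is at most $c_m\lambda k^2$ in the long run. The matching example spoils and restores the actions in rotation.

**Corollary 2.** *Fix $m\ge2$ and $\theta>0$, and let $k\to\infty$ and $k/H\to0$. Over all $\lambda$-slow models with $m$ actions and all states with $A(b)=\theta\lambda H$,*

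$$\inf\frac{A^{\times k}(b)}{k\,A(b)}\ \longrightarrow\ 1-\frac{c_me^{-\theta}}{\theta}.$$

*The same limit holds over $(\lambda/2)$-smooth models. It is positive exactly when $\theta>W(c_m)$.*

The corresponding limit of (1) is $1-1/\theta$. The thresholds compare as follows.

| | Bound (1) | $m=2$ | $m=3$ | $m\to\infty$ |
|---|---|---|---|---|
| Threshold on $A(b)/(\lambda H)$ | $1$ | $0.204$ | $0.297$ | $0.352$ |

### 4.4 Horizon-Free Amplification

**Averages along a policy.** Although uniform aggregation can fail at individual states, the horizon term vanishes on average. Let $\Delta^{\times k}=V^{\times k}-Q^{\times k}$. For a uniformly aggregated policy and an initial state, write

$$\bar{\mathbb E}f=(1-\gamma^k)\sum_{j\ge0}\gamma^{jk}\,\mathbb E f(b_{jk},a_{jk}).$$

**Proposition 2.** *In a $\lambda$-slow model, every such policy and initial state satisfy $\bar{\mathbb E}\Delta^{\times k}\ge h_k\,\bar{\mathbb E}\Delta-2\lambda\mu_k$.*

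A horizon-free guarantee at every state requires a different scheme. We give two.

**Sparse aggregation.** Fix a period $p\ge k$. In each period, hold one action for the first $k$ steps and choose freely at each remaining step. We allow $p=\infty$, with $\gamma^\infty=0$.

**Corollary 3.** *For this schedule, every state of a $\lambda$-slow model satisfies*

$$A^D(b)\ge h_kA(b)-\frac{\lambda\mu_k}{1-\gamma^p},\qquad V^*(b)-V^D(b)\le\frac{\lambda\mu_k}{1-\gamma^p}.$$

*If $p\ge H$, the common error term is at most $\lambda k^2$.*

The schedule requires no knowledge of the values. It amplifies only the decision that opens a period. However, $Q^D(b,\cdot)$ is defined at every belief state, so a deployed agent can consult it at every step.

**Adaptive aggregation.** In their appendix, Mladenov et al. observe that aggregation is lossless if it is confined to states of large advantage. They set this aside because those states are not known. Proposition 1 shows that, under their hypothesis, the rewards reveal such states.

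More generally, let $\tilde Q$ be a bounded score whose differences between actions are within $\eta$ of those of $Q^*$. Let $\tilde A(b)$ be the gap between the two largest scores at $b$. Given $1\le k\le\infty$, hold whichever action is chosen at $b$ for

$$\tau(b)=\min\Big\{k,\ 1+\big\lfloor(\tilde A(b)-\eta)_+/\lambda\big\rfloor\Big\}$$

steps. Define $V^\tau$, $Q^\tau$ and $A^\tau$ as for a schedule.

**Theorem 4.** *In a $\lambda$-slow model, $V^\tau=V^*$, and every state satisfies*

$$A^\tau(b)\ \ge\ \max\{A(b),\ G_k(A(b))-G_\infty(2\eta)\}.$$

*In an $L$-smooth model, one may take $\tilde Q=R$ and $\eta=\lambda=2L$. Then $A^\tau(b)\ge G_k(A(b))-6L$.*

This scheme lengthens actions only where the score already identifies $a^*$, so its role is to protect those decisions from larger errors in learned values. With $k=\infty$, it turns an advantage $x$ with $L\ll x\ll LH$ into at least about $x^2/(4L)$, at all such scales at once. No temporal abstraction can guarantee more than $G_\infty(x)$, even with closed-loop options.

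**Proposition 3.** *For every $x>0$, some $(\lambda/2)$-smooth MDP with two actions has a state of advantage $x$, while every policy is within $G_\infty(x)$ of optimal at every state.*

**Estimation error.** As in Mladenov et al., suppose that approximate state estimation perturbs each value by at most $\delta>0$. Let $\sigma$ be the unique solution of $G_\infty(\sigma)=2\delta$.

**Corollary 4.** *In a $\lambda$-slow model, use sparse aggregation with $k=\lceil\sigma/\lambda\rceil$ and $p=\infty$. The greedy action of any $\delta$-accurate estimate of $Q^D$ is optimal wherever $A(b)>\sigma$. No rule based on $\delta$-accurate values of policies can guarantee this at an advantage in $(0,\sigma]$. Moreover,*

$$\sigma\le2\sqrt{\lambda\delta}+2\delta/H .$$

Uniform aggregation cannot guarantee recovery below $\min\{2\delta,\gamma\lambda H/8\}$ for any $k$. The first term is the obstruction for $k=1$, and Corollary 1 handles $k\ge2$. When $\lambda=1/H$ and $\delta$ is fixed, this threshold stays bounded away from zero as $H\to\infty$, whereas $\sigma=O(H^{-1/2})$.

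## 5 Related Work

The closest work is that of Mladenov et al. [2019]. The problem, the policy that holds the currently optimal action, and the split of the gap into a repetition cost and a continuation loss are theirs. For $A(b)\ge2kL$, the case $p=\infty$ of Corollary 3 is essentially the computation in their Lemma 3, which also underlies Theorem 4. They give no matching examples. We know of no later improvement of (1).

Subsequent theory of repetition has mainly concerned lost value. Metelli et al. [2020] bound it under Lipschitz conditions on the dynamics, rewards and policy. Kalyanakrishnan et al. [2021] give a tight bound in terms of a *price of inertia*. In our notation, that price is $\gamma\sup_{b,a}\mathbb E[\Delta(b',a)\mid b,a]$, which need not vanish with $\lambda$. Li et al. [2025] bound the bias and suboptimality of open-loop action chunks.

The benefits of large action gaps were studied by Farahmand [2011], and recently for deep value learning by Kolomeytsev [2026]. Bellemare et al. [2016] enlarge gaps by changing the Bellman operator. The resulting numbers need not be values of policies, so Proposition 3 does not constrain them. Tallec et al. [2019] and Wiltzer et al. [2024] describe how gaps collapse as the time step shrinks.

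The value of a single repetition followed by unconstrained control is learned by the methods of Biedenkapp et al. [2021] and Sabbioni et al. [2023]. State-dependent holding times are familiar from self-triggered control [Heemels et al., 2012] and safe action repetition [Park et al., 2021]. Our examples prescribe $Q^*$ and derive the rewards, in the manner of potential-based shaping [Ng et al., 1999].

## 6 Concluding Remarks

We have found the exact amplification guaranteed by any repetition schedule, assuming only that differences of Q-values evolve slowly. Uniform aggregation can reverse advantages of order $\lambda H$. Sparse and adaptive aggregation avoid this dependence on the horizon.

Several questions remain: (i) the exact worst case for fixed $m$ at finite $k$ and $H$, where Theorem 3 leaves a difference of $O(\lambda H+\lambda k^2)$; (ii) a sharp analysis of amplification by switching costs; and (iii) how the schedule affects the estimation error $\delta$, which we have taken as given.

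## A Technical Results

### A.1 Analysis of Schedules

We begin with the performance difference identity [Kakade and Langford, 2002] and two consequences of slowness.

**Lemma 1.** *Every policy $\pi$, possibly history-dependent, satisfies*

$$V^*(b_0)-V^\pi(b_0)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Delta(b_t,a_t). \tag{4}$$

*In a $\lambda$-slow model, every trajectory and every action $a$ satisfy*

$$|\Delta(b_t,a)-\Delta(b_0,a)|\le\lambda t,\qquad \Delta(b_t,a^*(b_0))\le(\lambda t-A(b_0))_+ . \tag{5}$$

*In particular, a policy that begins by holding $a$ for $k$ steps loses at least $G_k(\Delta(b_0,a))$.*

*Proof.* The Bellman equation gives

$$\Delta(b_t,a_t)=\mathbb E\big[V^*(b_t)-R(b_t,a_t)-\gamma V^*(b_{t+1})\mid b_t,a_t\big],$$

and the discounted sum telescopes to (4).

Next, $\Delta(b,a)=\max_{a'}[Q^*(b,a')-Q^*(b,a)]$, and each bracket changes by at most $\lambda$ per step. This gives the first part of (5). For $a=a^*(b_0)$, the bracket with $a'=a$ is zero and all others start at or below $-A(b_0)$. This gives the second part. The last claim follows from (4), (5) and $\Delta\ge0$. ∎

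**Proof of Theorem 1.** Only the last inequality needs proof. Let the *leader policy* start with $a^*(b)$ and choose an optimal action at each decision time, keeping its current action whenever that action is optimal. Put $x=A(b)$, fix $t$, and let $s=t-\alpha(t)$.

Since $\Delta(b_s,a_t)=0$, (5) gives $\Delta(b_t,a_t)\le\lambda\alpha(t)$. If $\lambda s>x$, this is also at most $\lambda t-x$. If $\lambda s\le x$, then $a^*(b)$ has remained optimal through time $s$ by (5). In that case $a_t=a^*(b)$, and $\Delta(b_t,a_t)\le(\lambda t-x)_+$. In both cases,

$$\Delta(b_t,a_t)\le\min\{\lambda\alpha(t),(\lambda t-x)_+\}. \tag{6}$$

Now apply (4). ∎

The next lemma turns one bad trajectory for the leader policy into an MDP that is bad for all $D$-policies starting with the optimal action.

**Lemma 2.** *Let $0=t_0<t_1=k<\dots<t_J$ be the first decision times of $D$. Let $y(0),\dots,y(t_J)\in\mathbb R^m$ have all coordinate increments in $[0,\lambda]$, with $y(0)=(0,x,\dots,x)$ and $x>0$. For each $j<J$, let $\ell_j$ index a smallest coordinate of $y(t_j)$. Put*

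$$C=\sum_{j<J}\ \sum_{t_j\le t<t_{j+1}}\gamma^t\big(y_{\ell_j}(t)-\min_iy_i(t)\big).$$

*Then some finite deterministic $(\lambda/2)$-smooth MDP with $m$ actions has a state with $A(b)=x$ and $A^D(b)\le G_k(x)-C$.*

*Proof.* We first build a tree in which each node $g$ of depth $t$ carries a permutation $Y(g)$ of $y(t)$. The root $b$ carries $y(0)$.

Consider a node of depth $t_j$ with $j<J$, and relabel coordinates so that it carries $y(t_j)$. Each action $a$ enters its own chain of $t_{j+1}-t_j$ nodes, and the chain is followed to its end whatever actions are then taken. The node of depth $t$ on this chain carries $y(t)$, except that, if $a\ne\ell_j$,

$$Y_a=\max\{y_a(t),y_{\ell_j}(t)\},\qquad Y_{\ell_j}=\min\{y_a(t),y_{\ell_j}(t)\}.$$

These formulas agree with $y(t_j)$ at $t=t_j$, because $\ell_j$ indexes a smallest coordinate. Maxima and minima preserve the property of having increments in $[0,\lambda]$. Nodes of depth $t_J$ are absorbing.

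Next, replace the subtree entered by action 2 at the root with a single chain of $k$ nodes, the last of which is absorbing. At depth $t$ on this chain, set $Y_2=x$ and $Y_i=y_i(0)+\lambda t$ for $i\ne2$.

For a node $g$ of depth $t$, with successor $g'$ under action $i$, define

$$Q(g,i)=\lambda t/2-Y_i(g),\qquad R(g,i)=Q(g,i)-\gamma\max_{i'}Q(g',i').$$

Then $Q$ solves the Bellman optimality equation, so $Q=Q^*$. Each Q-value changes by at most $\lambda/2$ per step, and $\Delta(g,i)=Y_i(g)-\min Y(g)$. At the root, $a^*=1$ and $A(b)=x$.

Under any $D$-policy starting with action 1, the action held in block $j$ has $\Delta\ge y_{\ell_j}(t)-\min_i y_i(t)$. By (4), $Q^D(b,1)\le V^*(b)-C$.

Holding action 2 from the root costs $(x-\lambda t)_+$ at each time $t<k$. An optimal action can then be repeated forever at the absorbing node. Hence $Q^D(b,2)=V^*(b)-G_k(x)$, and the claim follows. ∎

**Proof of Theorem 2.** Lemma 1 gives $Q^D(b,a)\le V^*(b)-G_k(A(b))$ for $a\ne a^*$. Together with Theorem 1, this proves (2).

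For exactness, let $N$ be the first decision time with $\lambda N>x$. Take $J$ with $t_J>N$, take $m=J+2$, and start from $y(0)=(0,x,\dots,x)$. In every block, increase coordinate $\ell_j$ by $\lambda$ per step and keep the others fixed. Before time $N$, choose $\ell_j=1$. From time $N$ on, choose a previously unused index in $\{2,\dots,m-1\}$.

Each $\ell_j$ is a smallest coordinate at time $t_j$, and $y_m$ always equals $x$. Therefore $y_{\ell_j}(t)-\min_iy_i(t)$ equals $(\lambda t-x)_+$ for $t<N$ and $\lambda\alpha(t)$ for $t\ge N$. In each case this is the minimum in the definition of $\Phi_D(x)$. Thus $C\to\Phi_D(x)$ as $J\to\infty$, and Lemma 2 applies. ∎

**Proof of Corollary 1.** Write $\Phi=\Phi_{\times k}$ and $x=q\lambda k+r$, with $q$ an integer and $0\le r<\lambda k$. We have $\Phi(0)=\lambda\mu_k/(1-\gamma^k)=\lambda H\mu_k/h_k$, and

$$\Phi(x)=\gamma^{qk}\Big[\sum_{t<k}\gamma^t(\lambda t-r)_++\gamma^k\Phi(0)\Big]\ge\gamma^{qk}\Phi(0)-h_kr .$$

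Also $(1-\gamma^{qk})\Phi(0)\le q\lambda\mu_k\le q\lambda kh_k$. Hence $\Phi(x)\ge\Phi(0)-h_kx$.

Now $\mu_k/\gamma=\sum_{i,j\ge0,\ i+j\le k-2}\gamma^{i+j}$ consists of the $k(k-1)/2\ge k^2/4$ largest of the $k^2$ terms of $h_k^2$. Thus $\mu_k\ge\gamma h_k^2/4$. Since $G_k(x)\le h_kx$,

$$G_k(x)-\Phi(x)\le h_k(2x-\gamma\lambda H/4)<0 .$$

The exactness part of Theorem 2 completes the proof. ∎

### A.2 Analysis with a Fixed Number of Actions

Put $n=m-1$ and $\beta=1/(n^2+1)$, so that $c_m=n^2\beta/2=(1-\beta)/2$. Define the potential

$$\Psi(b)=\sum_{i=1}^m\psi\Big(\min\Big\{\frac{\Delta(b,i)}{\lambda k},1\Big\}\Big),\qquad 
\psi(z)=\begin{cases}z/2-z^2/4,&m=2,\\ \beta z,&m\ge3.\end{cases}$$

The function $\psi$ is increasing on $[0,1]$, and at least one summand is zero. Hence $0\le\Psi\le n\psi(1)\le c_m$.

**Lemma 3.** *In a $\lambda$-slow model, let $b_0\to\dots\to b_k$ and let $a$ be optimal at $b_0$. Then*

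$$K:=\frac1{\lambda k^2}\sum_{t<k}\Delta(b_t,a)\ \le\ c_m+\Psi(b_k)-\Psi(b_0).$$

*Proof.* Let $d_i(t)=\Delta(b_t,i)/(\lambda k)$. If $d_a(t)=0$ for all $t\le k$, the claim follows from $0\le\Psi\le c_m$. Assume otherwise.

*Step 1: monotone coordinates.* By slowness, the $m$ increments $d_i(t+1)-d_i(t)$ lie within $1/k$ of one another. An action optimal at time $t+1$ has a nonpositive increment, and an action optimal at time $t$ has a nonnegative one. So the smallest increment equals $-r_t$ for some $r_t\in[0,1/k]$.

Set $F(t)=\sum_{s<t}r_s$ and $y_i(t)=d_i(t)+F(t)$. Then $F=\min_iy_i$, and $F$ and all the $y_i$ have increments in $[0,1/k]$.

*Step 2: an envelope for $d_a$.* Let $w=\min_{i\ne a}d_i(0)$. Whenever $d_a(t)>0$, another action attains $\min_iy_i(t)$, so $F(t)\ge w$. This happens at least once. Consequently the numbers

$$u=F(k)-w,\qquad v=1-y_a(k),\qquad z=d_a(k)=1-w-u-v$$

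are nonnegative. If $d_a(t)>0$ and $\xi=t/k$, then

$$d_a(t)=y_a(t)-F(t)\le\min\{\xi,1-v\}-\max\{w,\ w+u-1+\xi\}=f(\xi),$$

where $f(\xi)=\xi-w-(\xi-1+u)_+-(\xi-1+v)_+$.

The function $f$ is concave, equals $\xi-w$ on $[0,w]$, and has $f(1)=z\ge0$. It is therefore nonnegative on $[w,1]$. So, for every $t\le k$,

$$d_a(t)\le f(\xi)_+=(\xi-w)_+-(\xi-1+u)_+-(\xi-1+v)_+ .$$

*Step 3: summation.* Let $\{\cdot\}$ denote the fractional part. For $s\in[0,1]$,

$$\frac1k\sum_{t<k}\Big(\frac tk-1+s\Big)_+=\int_0^s\frac{\lfloor kr\rfloor}{k}\,dr=\frac{s^2}2-E(s),\qquad E(s)=\int_0^s\frac{\{kr\}}{k}\,dr .$$

The last integrand is nonnegative, periodic, and increasing on each period. Among intervals of a given length, its integral is therefore smallest on the one starting at $0$. Thus $E(1-w)\ge E(u+v)\ge E(u)+E(v)$. Since $K=\frac1k\sum_{t<k}d_a(t)$, Step 2 gives

$$K\le\tfrac12\big[(1-w)^2-u^2-v^2\big]. \tag{7}$$

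*Step 4: two actions.* Here $\Psi(b_0)=\psi(w)$ and $\Psi(b_k)\ge\psi(z)$. Using $u^2+v^2\ge(1-w-z)^2/2$ in (7),

$$K\le\frac{(1-w)^2}2-\frac{(1-w-z)^2}4=\frac14+\psi(z)-\psi(w)-\frac{wz}2 .$$

This proves the claim for $m=2$.

*Step 5: three or more actions.* Consider the numbers $\min\{d_i,1\}$ over the block. That of action $a$ rises by $z$. That of an action attaining $w$ falls by at most $w$. Each of the other $n-1$ falls by at most $F(k)=w+u$. With $s=1-w$, this gives

$$\Psi(b_k)-\Psi(b_0)\ge\beta\,[z-w-(n-1)(w+u)]=\beta\,[(n+1)s-n-nu-v].$$

Write $u=su'$ and $v=sv'$, with $u',v'\ge0$ and $u'+v'\le1$. By (7),

$$K-\Psi(b_k)+\Psi(b_0)\le\frac{s^2}2(1-u'^2-v'^2)+\beta\,[n-(n+1)s+s(nu'+v')].$$

For fixed $u',v'$, the right side is convex in $s\in[0,1]$, so it suffices to check the endpoints. At $s=0$ it equals $n\beta$, which is at most $c_m$ because $n\ge2$. At $s=1$ it equals

$$\frac12-\beta+\Big(\beta nu'-\frac{u'^2}2\Big)+\Big(\beta v'-\frac{v'^2}2\Big)\le\frac12-\beta+\frac{\beta^2(n^2+1)}2=c_m .\qquad∎$$

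**Proof of Theorem 3.** *The guarantee.* Run the leader policy, and put $q=\lfloor x/(\lambda k)\rfloor$. By (6), the first $q$ blocks cost nothing. Let $K_j$ be the quantity $K$ of Lemma 3 for block $q+j$. Telescoping gives $\sum_{j<J}K_j\le c_m(J+1)$ for every $J$ and every trajectory. Summation by parts then yields

$$\sum_{j\ge0}\gamma^{jk}K_j=(1-\gamma^k)\sum_{J\ge1}\gamma^{(J-1)k}\sum_{j<J}K_j\le c_m\Big(2+\frac{\gamma^k}{1-\gamma^k}\Big).$$

Since $k\gamma^k\le h_k=H(1-\gamma^k)$, we have

$$\frac1{1-\gamma^k}\le1+\frac Hk. \tag{8}$$

Also $(q+1)k>x/\lambda$. By (4),

$$V^*(b)-Q^{\times k}(b,a^*)\le c_m\lambda k^2\Big(2+\frac{\gamma^{(q+1)k}}{1-\gamma^k}\Big)\le c_m\lambda k\big(3k+\gamma^{x/\lambda}H\big).$$

Every other first action loses at least $G_k(x)$ by Lemma 1, which proves the guarantee.

*The example.* We construct a sequence for Lemma 2. Until time $N=k\lceil x/(\lambda k)\rceil$, let $y_1(t)=\min\{\lambda t,x\}$, keep the other coordinates at $x$, and select index 1 in every block. At time $N$, all coordinates equal $x$.

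Number the subsequent blocks $j=0,1,\dots$. Put $u=n\beta$, $v=\beta$ and $F_j=x+ju\lambda k$, and note that $1-v=nu$. In block $j$, select a smallest coordinate $\ell$. At time $N+jk+t$, with $\xi=t/k\in[0,1]$, set

$$y_\ell=F_j+\lambda k\min\{\xi,1-v\},\qquad y_i=\max\{y_i(N+jk),\ F_j+\lambda k(\xi-1+u)_+\}\quad(i\ne\ell).$$

The selected coordinate ends the block at $F_{j+n}$. By induction, at the start of block $j$, a coordinate last selected in block $j'\ge0$ equals $\max\{F_j,F_{j'+n}\}$, and a coordinate not selected since time $N$ equals $F_j$. At most $n-1=m-2$ coordinates therefore exceed $F_j$, and at least two equal it. In particular, the formulas agree at block boundaries, and all increments lie in $[0,\lambda]$.

Since some unselected coordinate starts the block at $F_j$,

$$y_\ell-\min_iy_i\ge\lambda k\,g(\xi),\qquad g(\xi)=\min\{\xi,1-v\}-(\xi-1+u)_+ .$$

The function $g$ is nonnegative and 1-Lipschitz, and its integral over $[0,1]$ is $(1-u^2-v^2)/2=c_m$. Hence $\sum_{t<k}g(t/k)\ge c_mk-\frac12\ge0$. As the number of blocks grows, the quantity $C$ of Lemma 2 has limit at least

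$$\sum_{j\ge0}\gamma^{N+(j+1)k}\lambda k\big(c_mk-\tfrac12\big)\ \ge\ \gamma^{x/\lambda+2k}\lambda H\big(c_mk-\tfrac12\big).$$

Here we used $N\le x/\lambda+k$ and $1-\gamma^k\le k/H$. Lemma 2 finishes the proof. ∎

**Proof of Corollary 2.** Put $x=\theta\lambda H$. We have $h_kx-\lambda k^2/2\le G_k(x)\le kx$ and $h_k/k\to1$, so $G_k(x)/(kx)\to1$. Also $\gamma^{x/\lambda}\to e^{-\theta}$ and $\gamma^{2k}\to1$. After division by $kx$, both bounds of Theorem 3 tend to $1-c_me^{-\theta}/\theta$, since $\varepsilon$ is arbitrary. This limit is positive exactly when $\theta e^\theta>c_m$. ∎

### A.3 Analysis of Horizon-Free Amplification

**Proof of Proposition 2.** Let $\pi$ be the policy and $b$ the initial state. Applying (4) in the aggregated MDP, whose discount is $\gamma^k$, gives

$$\bar{\mathbb E}\Delta^{\times k}=(1-\gamma^k)\big(V^{\times k}(b)-V^\pi(b)\big).$$

Applying (4) and (5) in the original model gives

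$$(1-\gamma^k)\big(V^*(b)-V^\pi(b)\big)\ge h_k\bar{\mathbb E}\Delta-\lambda\mu_k.$$

Finally, $(1-\gamma^k)(V^*(b)-V^{\times k}(b))\le\lambda\mu_k$ by Theorem 1 and (3). Subtracting gives the claim. ∎

**Proof of Corollary 3.** At the free steps $\alpha(t)=0$, so

$$\Phi_D(x)\le\sum_{t<k}\gamma^t(\lambda t-x)_++\frac{\gamma^p\lambda\mu_k}{1-\gamma^p}\le\frac{\lambda\mu_k}{1-\gamma^p}.$$

Moreover, $G_k(x)-\sum_{t<k}\gamma^t(\lambda t-x)_+=h_kx-\lambda\mu_k$. Both inequalities now follow from Theorems 1 and 2. If $p\ge H$, then $\gamma^p\le1/e<1/2$, and $\mu_k\le k^2/2$ gives the last claim. ∎

**Proof of Theorem 4.** The gap between the two largest entries of a vector $f$ is $\max_a\min_{a'\ne a}(f_a-f_{a'})$. Hence $|\tilde A(b)-A(b)|\le\eta$, and so $\lambda(\tau(b)-1)\le A(b)$.

By (5), $a^*(b)$ remains optimal for as long as it is held. The policy that chooses an optimal action at each decision thus loses nothing, and $V^\tau(b)=Q^\tau(b,a^*)=V^*(b)$. Lemma 1 gives $A^\tau(b)\ge G_{\tau(b)}(A(b))\ge A(b)$.

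If $\tau(b)=k$, the bound follows. Otherwise $\lambda\tau(b)>\tilde A(b)-\eta\ge A(b)-2\eta$, and

$$G_k(A(b))-G_{\tau(b)}(A(b))\le\sum_{i\ge0}\gamma^i(2\eta-\lambda i)_+=G_\infty(2\eta).$$

In an $L$-smooth model, Proposition 1 permits $\tilde Q=R$ and $\eta=\lambda=2L$. Then $G_\infty(2\eta)=4L+2\gamma L\le6L$. ∎

**Proof of Proposition 3.** Take a chain of states $t=0,\dots,\lceil x/\lambda\rceil$ that advances under both actions, with the last state absorbing. Prescribe

$$Q^*(t,1)=-Q^*(t,2)=\tfrac12(x-\lambda t)_+,$$

and define the rewards as in Lemma 2. The model is $(\lambda/2)$-smooth, $A(0)=x$, and $\Delta(t,a)\le(x-\lambda t)_+$. By (4), no policy loses more than $G_\infty(x)$ from any state. ∎

**Proof of Corollary 4.** The function $G_\infty$ is continuous and strictly increasing from $0$ to $\infty$, so $\sigma$ is well defined. For $k=\lceil\sigma/\lambda\rceil$, we have $h_k\sigma-\lambda\mu_k=G_\infty(\sigma)=2\delta$. If $A(b)>\sigma$, Corollary 3 gives $A^D(b)>2\delta$, so errors of size $\delta$ cannot change the greedy action.

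For $0<x\le\sigma$, take the MDP of Proposition 3 and its copy with the actions exchanged. The two have the same transitions and the same $V^*$. In both, $V^*-\delta$ is a $\delta$-accurate estimate of the value of every policy. These estimates cannot distinguish the two MDPs, whose optimal actions at state $0$ differ.

Finally, $h_j\sigma-\lambda\mu_j\le G_\infty(\sigma)=2\delta$ for every $j\ge1$. By (8), $1/h_j\le1/j+1/H$. Therefore

$$\sigma\le\frac{2\delta}j+\frac{2\delta}H+\frac{\lambda(j-1)}2 .$$

Taking $j=\lceil2\sqrt{\delta/\lambda}\,\rceil$ gives the stated bound. ∎
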